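\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{X_{\vec\pi}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\Pmax}{P_n^{\max}}
\newcommand{\Pmin}{P_n^{\min}}

\title{Exactly How Likely Are Large Elections Tied?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let an adversary pick the distributions of $n$ independent votes from a closed and strictly positive set $\Pi$. Xia proved that the largest and the smallest probability for the histogram of the votes to lie in a fixed polyhedron with an integer matrix are $0$, $\exp(-\Theta(n))$, or $\Theta(n^\gamma)$. This leaves an exponential gap in the second case and an unknown constant in the third.

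We sharpen this theorem and extend it to every fixed event definable in Presburger arithmetic. Our main tool is a formula for the probability of such an event with \emph{relative} error $O(n^{-1/2})$, uniformly over the adversary's choices. Along each residue class of $n$ modulo a fixed integer, the largest probability is eventually $0$ or is $\Theta(n^\gamma e^{-In})$, with explicit $I$ and $\gamma$. It equals $(c+o(1))n^\gamma e^{-In}$ if $I=0$ or $\Pi$ is semi-algebraic. For the smallest probability we obtain the exponential rate and a variational formula that is tight up to constant factors. For a single polyhedron, identically distributed votes attain it up to a constant factor. For a union of two polyhedra, its power of $n$ can be irrational. We also determine the order of $k$-way ties under ranked pairs and Impartial Culture when there are at least $k+4\lceil\log_2k\rceil$ alternatives.
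\end{abstract}

\section{Introduction}

Three candidates run in a plurality election, and each of $n$ voters independently supports them with probabilities $0.4$, $0.35$ and $0.25$. What is the chance of a tie for first place? The general theory of Xia~\cite{X21} answers $\exp(-\Theta(n))$. It gives the same answer when the probabilities are $0.98$, $0.01$ and $0.01$. When all rankings are equally likely, which is called \emph{Impartial Culture (IC)}, it answers $\Theta(n^{-1/2})$, and it does so for both plurality and Borda. To tell these elections apart we need to answer a finer question.

\begin{center}
\emph{What are the exponential rate, the power of $n$, and the constant in the likelihood of a tie?}
\end{center}

\begin{ex}\label{ex:intro}
In the first election above, a two-way tie has probability $\Theta(n^{-1/2}(2\sqrt{0.14}+0.25)^n)$; see Example~\ref{ex:plu}. At $n=1000$ the exponential factor is about $0.19$ and the polynomial factor is about $0.03$. So the polynomial factor can matter more than the exponential one even in the exponential case.
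\end{ex}

\paragraph{The Model.}
We work in the smoothed social choice framework of~\cite{X20,X21}. A vote takes one of $q$ values, where $q$ is fixed. An adversary chooses $\vec\pi=(\pi_1,\dots,\pi_n)\in\Pi^n$, and the votes are drawn independently from these distributions. Their histogram $\X$ is a \emph{Poisson multinomial variable (PMV)}. For an event $S\subseteq\N^q$, the \emph{max-adversary} and the \emph{min-adversary} achieve
\[
\Pmax=\sup_{\vec\pi\in\Pi^n}\Pr(\X\in S),\qquad \Pmin=\inf_{\vec\pi\in\Pi^n}\Pr(\X\in S).
\]
As in~\cite{X21}, we assume throughout that $\Pi$ is closed and \emph{strictly positive}: all its probabilities are at least some $\epsilon>0$.

\paragraph{Our Contributions.}
The PMV-in-polyhedron theorem and its extension~\cite[Theorems 1 and 2]{X21} treat finite unions of polyhedra with integer matrices. We treat the larger class of \emph{semilinear} sets, which also allows divisibility conditions and quantifiers over integers.

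\medskip\noindent\textbf{Main result, informally put.} \emph{For every fixed semilinear event $S$, the probability $\Pr(\X\in S)$ equals $1+O(n^{-1/2})$ times a finite sum of explicitly weighted Gaussian integrals. The error is uniform over $\vec\pi\in\Pi^n$, however small the probability is.}
\medskip

This is Theorem~\ref{thm:main}. Theorems~\ref{thm:max}--\ref{thm:poly} optimize over $\vec\pi$, and Table~\ref{tab} compares the outcome with~\cite{X21}. Semi-algebraic sets $\Pi$ include all finite sets and the Mallows models used in~\cite{X21}.

\begin{table}[ht]
\centering\small
\caption{The nonzero cases, for closed and strictly positive $\Pi$. Here $n\to\infty$ in a residue class modulo an integer depending on $S$. The numbers $c,\gamma,I$ depend on the class.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Case & Xia~\cite{X21} & This paper, every $\Pi$ & Semi-algebraic $\Pi$\\
\hline
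max, polynomial & $\Theta(n^\gamma)$ & $(c+o(1))n^\gamma$ & $(c+o(1))n^\gamma$\\
max, exponential & $\exp(-\Theta(n))$ & $\Theta(n^\gamma e^{-In})$ & $(c+o(1))n^\gamma e^{-In}$\\
min, polynomial & $\Theta(n^\gamma)$ & $(c+o(1))n^\gamma$ for one polyhedron & $(c+o(1))n^\gamma$\\
min, exponential & $\exp(-\Theta(n))$ & $\Theta(\text{variational formula})$ & $n^{\gamma+o(1)}e^{-In}$\\
\hline
\end{tabular}
\end{table}

In the first three rows $2\gamma$ is an integer. The last row is different: $\gamma$ can be irrational when $|\Pi|=2$, and for a general closed $\Pi$ no $\gamma$ need exist (Proposition~\ref{prop:examples}). For a single polyhedron, we show that the min-adversary loses only a constant factor by giving all voters the same distribution. This yields a closed form $\Theta(n^\gamma e^{-In})$ when $\Pi$ is finite.

The results apply to all voting rules analyzed in~\cite{X21}, and also to the Dodgson and Young rules. We evaluate the constant for integer scoring rules under IC. For ranked pairs, the one rule in~\cite[Table 1]{X21} without matching bounds, we show that $k$-way ties under IC have probability $\Theta(n^{-\lceil\log_2k\rceil/2})$ when there are at least $k+4\lceil\log_2k\rceil$ alternatives.

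\paragraph{Technical Innovations.}
The adversary's choice changes with $n$. It can place the mean inside the event, at distance $\sqrt n$ or $n$ from it, or anywhere in between, separately for each constraint. An asymptotic formula for a fixed distribution is therefore not enough. We split the event into disjoint translated copies of $\N^d$ and tilt the votes toward each copy. The main term and the error term then obey the same product bound, with one factor for each generator of the copy. This makes the error relative in all regimes at once. To prove that the optimal constants converge for semi-algebraic $\Pi$, we compactify the adversary's options and use o-minimality.

\subsection{Related Work and Discussions}

\noindent\textbf{Smoothed social choice.}
The closest work is~\cite{X21}, from which we take the problem and the notion of active dimension. Its theorem was later applied to voting axioms~\cite{X21b} and iterative voting~\cite{KX}. Xia~\cite{X23} developed a version for coalitions whose size grows with $n$, a setting that we do not cover. Its estimates again have the form $\Theta(\cdot)$ or $\exp(-\Theta(n))$. Flanigan, Halpern and Psomas~\cite{FHP} give convergence bounds with explicit dependence on the noise. We know of no earlier result that gives the exponential rate, its prefactor, or the leading constant for the general PMV-in-polyhedron problem.

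\paragraph{Previous work on likelihood of ties.}
Beck~\cite{Beck} studied two alternatives. Marchant~\cite{Mar} related ties among all alternatives under scoring methods to random walks. Counting lattice points in cones, with answers that depend on a residue class of $n$, is familiar from the Impartial Anonymous Culture~\cite{LLS}.

\paragraph{Sharp large deviations.}
Exponential tilting followed by a local limit theorem is the classical method of Cram\'er and of Bahadur and Ranga Rao~\cite{BR}, and the lattice correction $\lambda/(1-e^{-\lambda})$ below comes from~\cite{BR}. Our tilted mean is Ney's dominating point~\cite{Ney}. Multivariate refinements include~\cite{Iltis,CS}, and Kolassa and Li~\cite{KL} give saddlepoint approximations of multivariate tail probabilities, including the lattice case. What we add is a single estimate for all semilinear events that is uniform over non-identical distributions, together with the analysis of the two adversaries. Extremal problems over non-identical distributions with $q=2$ go back to Hoeffding~\cite{Hoe}.

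\section{Preliminaries}

\noindent\textbf{Basic Setting.}
Let $\N=\{0,1,\dots\}$ and $[q]=\{1,\dots,q\}$. The Euclidean norm of $x$ is $|x|$, and its \emph{size} is $\one\cdot x$. Let $\Delta_\epsilon$ be the set of distributions on $[q]$ with all entries at least $\epsilon$. The set $\Pi\subseteq\Delta_\epsilon$ is nonempty and closed, and $\CH(\Pi)$ is its convex hull. The \emph{empirical measure} of $\vec\pi$ puts mass $1/n$ on each $\pi_j$. We identify $\pi\in\Delta_\epsilon$ with the point mass at $\pi$.

\begin{dfn}[\textbf{Semilinear sets and cells}]
A set $S\subseteq\N^q$ is \emph{semilinear} if it is definable in Presburger arithmetic, that is, by integer linear inequalities, Boolean operations and quantifiers over integers. A \emph{cell} of period $M$ is a set
\[
L=v+\N p_1+\dots+\N p_d ,
\]
where $d\ge1$, $v\in\N^q$, and the \emph{generators} $p_i\in\N^q$ are linearly independent and have size $M$. We write $B$ for the matrix with columns $p_i$, $K$ for the cone they generate, $J$ for the union of their supports, and $\kappa=\sum_{a\notin J}v_a$.
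\end{dfn}

Every semilinear set is a finite disjoint union of sets $v+\sum_i\N p_i$ with $v,p_i\in\N^q$ and linearly independent $p_i$~\cite{GS,Ito,ES}. Splitting $\N p$ into the sets $jp+\N tp$ for $0\le j<t$ makes all generators have the same size. Hence, up to finitely many points, $S$ is a finite disjoint union of cells with a common period $M$, and $M$ can be replaced by any multiple.

We fix such a decomposition and a residue class modulo $M$. \emph{From now on $n$ is large and lies in this class.} A cell is \emph{active} if $\one\cdot v\equiv n\pmod M$. If no cell is active, then $\Pr(\X\in S)=0$. We assume that some cell is active, and index the active cells and their data by $s$. The letters $C$ and $c$ denote positive constants. These and all implied constants are independent of $n$ and $\vec\pi$.

\paragraph{Tame sets.}
A set is \emph{semi-algebraic} if it is a finite Boolean combination of polynomial inequalities. Real quantifiers preserve this property, and a semi-algebraic function of $t$ that tends to $0$ as $t\to\infty$ is $O(t^{-a})$ for some $a>0$~\cite{BCR}. We call a set or function \emph{definable} if it is given by a first-order formula over $(\R,+,\cdot,<,\exp)$ with real parameters. This structure is o-minimal~\cite{Wil}. Consequently a bounded definable function of $t$ is eventually monotone and converges as $t\to\infty$~\cite{vdD}.

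\section{PMV-in-$S$ Problem and Main Technical Theorems}\label{sec:tech}

We first define the cheapest way to bias the votes toward a cone.

\begin{dfn}[\textbf{Rate and tilt}]
Let $K$ be a cone of dimension $d\ge1$ generated by finitely many given vectors in $\N^q$ of size $M$. Let $J$ be the union of their supports, and view $K$ as a subset of $\R^J$. Put $D=\{\theta\in\R^J:\theta\cdot x\ge0\text{ for all }x\in K\}$. For a probability measure $\mu$ on $\Delta_\epsilon$, let
\[
\Lambda_\mu(\theta)=\int\log\sum_{a\in J}\pi(a)e^{\theta_a}\,d\mu(\pi),\qquad I(\mu)=-\min_{\theta\in D}\Lambda_\mu(\theta).
\]
We call $I(\mu)$ the \emph{rate} and the minimizer $\theta(\mu)$ the \emph{tilt}. For $\theta\in D$ let
\[
R_n(\theta)=\max_B\prod_{p\in B}\frac1{1+\sqrt n\,\theta\cdot p},
\]
where $B$ ranges over the \emph{bases}, the sets of $d$ linearly independent generators. The cone of a cell has only one basis.
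\end{dfn}

The tilt exists and is unique by Lemma~\ref{lem:tilt}. The tilted distribution on $J$ is $\pi^\theta(a)=\pi(a)e^{\theta_a-\Lambda_\pi(\theta)}$. Its average mean and average covariance are
\[
\xi=\nabla\Lambda_\mu(\theta),\qquad \Sigma=\nabla^2\Lambda_\mu(\theta).
\]
Let $\phi_\Sigma(z)$ be the density of the first $|J|-1$ coordinates of a centered Gaussian with covariance $\Sigma$, evaluated at those coordinates of $z$. It is $1$ if $|J|=1$. Integrals over a hyperplane $\{t\in\R^d:\one\cdot t=\text{const}\}$ use Lebesgue measure in any $d-1$ coordinates. The choice does not matter, and a zero-dimensional integral is an evaluation.

For a cell $L$ and $\theta\in D$, put $\lambda_i=\theta\cdot p_i$ and $h_a=\int\pi(a)e^{-\Lambda_\pi(\theta)}d\mu(\pi)$ for $a\notin J$. Define
\[
w=e^{-\theta\cdot v_J}\prod_{i=1}^d\frac{\lambda_i}{1-e^{-\lambda_i}}\prod_{a\notin J}\frac{h_a^{v_a}}{v_a!},\qquad
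G_n=\int_{t\ge0,\ \one\cdot t=\sqrt n/M}e^{-\sqrt n\,\lambda\cdot t}\,\phi_\Sigma(Bt-\sqrt n\,\xi)\,dt,
\]
where $\lambda/(1-e^{-\lambda})=1$ at $\lambda=0$. Finally, let
\begin{equation}\label{eq:F}
F_n(\mu)=n^{\kappa+(d-|J|)/2}\,e^{-nI(\mu)}\,R_n(\theta(\mu)).
\end{equation}

\begin{thm}[\textbf{Likelihood of PMV-in-$S$}]\label{thm:main}
Fix a semilinear set $S$ and $\epsilon>0$. Let $\vec\pi\in\Delta_\epsilon^n$ have empirical measure $\mu$. Then $\Pr(\X\in S)$ is the sum over the active cells $L$ of
\[
\Pr(\X\in L)=\bigl(1+O(n^{-1/2})\bigr)\,n^{\kappa+(d-|J|)/2}\,e^{-nI(\mu)}\,w\,G_n=\Theta(F_n(\mu)),
\]
where $w$ and $G_n$ are evaluated at $\theta(\mu)$. The implied constants depend only on $\epsilon$ and the cells.
\end{thm}

\paragraph{Remarks on Theorem~\ref{thm:main}.}
A generator with $\lambda_i=0$ is a direction in which the histogram moves freely. A generator with $\lambda_i=\Theta(1)$ costs a factor $n^{-1/2}$, and $R_n$ interpolates between the two. The factor $n^\kappa$ counts the choices of the voters who vote outside $J$. The error term is attained. For fair coins and $L=\N(2,0)+\N(1,1)$, the probability is $\frac12+\Theta(n^{-1/2})$, while the main term is exponentially close to $\frac12$. All proofs for this section are in Appendix~\ref{app:tech}.

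\subsection{The Two Adversaries}

For a cone $K$, let $\theta^*$ minimize $\max_{\pi\in\Pi}\Lambda_\pi(\theta)$ over $D$. It is unique by Lemma~\ref{lem:tilt}. Put
\begin{equation}\label{eq:star}
I^*=-\max_{\pi\in\Pi}\Lambda_\pi(\theta^*),\qquad d^*=\dim\{x\in K:\theta^*\cdot x=0\},\qquad \gamma^*=\kappa+\frac{d^*-|J|}2 .
\end{equation}

The constants in the polynomial case need some more notation. For $\xi\in\CH(\Pi)$, the \emph{active dimension} $d(\xi)$ is the largest $d_s$ with $\xi\in K_s$, or $0$ if there is no such cell. Let $\alpha$ and $\beta$ be its maximum and minimum on $\CH(\Pi)$. The means and covariances available to the adversary form the compact set
\[
\cM=\CH\{(\pi,\ \mathrm{diag}(\pi)-\pi\pi^\top):\pi\in\Pi\}.
\]
Call $(\xi,\Sigma,u)$ \emph{admissible} if $(\xi,\Sigma)\in\cM$, $d(\xi)=\alpha$, and $u=t(\xi'-\xi)$ for some $t\ge0$ and $\xi'\in\CH(\Pi)$. The vector $u$ represents a shift of the expected histogram by $\sqrt n\,u$. For $\xi=B_sa\in K_s$, let $T_s(\xi)=\{z\in\R^{d_s}:\one\cdot z=0,\ z_i\ge0\text{ whenever }a_i=0\}$. Define
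\[
g(\xi,\Sigma,u)=\sum_{s:\ \xi\in K_s,\ d_s=d(\xi)}\ \int_{T_s(\xi)}\phi_\Sigma(B_sz-u)\,dz .
\]

\begin{thm}[\textbf{Max smoothed likelihood}]\label{thm:max}
Let $S$ be semilinear and let $\Pi$ be closed and strictly positive. Put $I^+=\min_sI_s^*$ and $\gamma^+=\max\{\gamma_s^*:I_s^*=I^+\}$.
\begin{enumerate}
\item[(i)] $\Pmax=\Theta(n^{\gamma^+}e^{-nI^+})$.
\item[(ii)] $I^+=0$ if and only if $\alpha>0$. In that case $\Pmax=(c^++o(1))n^{(\alpha-q)/2}$, where $c^+\in(0,\infty)$ is the supremum of $g$ over admissible triples.
\item[(iii)] If $\Pi$ is semi-algebraic, then $\Pmax=(c^++o(1))n^{\gamma^+}e^{-nI^+}$ for some $c^+\in(0,\infty)$.
\end{enumerate}
\end{thm}

\begin{thm}[\textbf{Min smoothed likelihood}]\label{thm:min}
Let $S$ be semilinear and let $\Pi$ be closed and strictly positive. Let $\mu$ range over probability measures on $\Pi$, and put $I^-=\sup_\mu\min_sI_s(\mu)$.
\begin{enumerate}
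\item[(i)] $\Pmin=\Theta\bigl(\inf_\mu\sum_sF_{s,n}(\mu)\bigr)=\exp(-nI^-+O(\log n))$. Moreover, $I^-=0$ if and only if $\beta>0$, and then $\Pmin=\Theta(n^{(\beta-q)/2})$.
\item[(ii)] If $\alpha=\beta>0$, then $\Pmin=(c^-+o(1))n^{(\beta-q)/2}$, where $c^-\in(0,\infty)$ is the infimum of $g$ over admissible triples.
\item[(iii)] Let $\Pi$ be semi-algebraic. If $\beta>0$, then $\Pmin=(c^-+o(1))n^{(\beta-q)/2}$ for some $c^-\in(0,\infty)$. If $\beta=0$, then $\Pmin=n^{\gamma^-+o(1)}e^{-nI^-}$ for some $\gamma^-\in\R$.
\end{enumerate}
\end{thm}

The half-integer power law of Theorem~\ref{thm:max}(i) does not carry over to the min-adversary.

\begin{prop}\label{prop:examples}
(i) There are a union of two polyhedra and a strictly positive $\Pi$ with $|\Pi|=2$ such that $\Pmin=\Theta(n^\gamma e^{-nI^-})$ for the irrational number $\gamma=\log_6(8/3)$.

(ii) There are a polyhedron and a closed, strictly positive $\Pi$ such that $e^{nI^-}\Pmin$ is $\Theta(n^{-3/4})$ along one sequence and $\Theta(n^{-1/2})$ along another, within every residue class.
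\end{prop}

\subsection{A Single Polyhedron}

For one polyhedron the answers can be stated without cells. Let $\cH=\{x:Ax\le b\}$, with $A$ an integer matrix and $b$ real, and let $S=\cH\cap\N^q$. This set is semilinear because $b$ can be rounded down. Let $\cH_{\le0}=\{x:Ax\le0\}$ and $K=\cH_{\le0}\cap\R^q_{\ge0}$. After replacing $M$ by a multiple, choose integer generators of $K$ of size $M$. We continue to assume that some cell is active, so $K\ne\{0\}$. Let $\kappa$ be the maximum of $\sum_{a\notin J}x_a$ over all $x\in S$ of size congruent to $n$ modulo $M$; the proof below shows that it is finite. Formulas~\eqref{eq:F} and~\eqref{eq:star} now apply to $K$ and $\kappa$.

Let $A^=$ consist of the rows of $A$ that vanish on $\cH_{\le0}$, with right-hand sides $b^=$. Let $A_\xi$ consist of the rows that vanish at $\xi$. Put $W=\{z:A^=z=0,\ \one\cdot z=0\}$. Let $\nu$ be the number of distinct vectors $A^=x$ with $x\in\Z^q$, $\one\cdot x=n$ and $A^=x\le b^=$. If $A^=$ has no rows, then $\nu=1$.

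\begin{thm}[\textbf{Sharp PMV-in-polyhedron theorem}]\label{thm:poly}
Let $\cH$ be as above and let $\Pi$ be closed and strictly positive.
\begin{enumerate}
\item[(i)] $\Pr(\X\in\cH)=\Theta(F_n(\mu))$ uniformly over $\vec\pi\in\Delta_\epsilon^n$, where $\mu$ is the empirical measure.
\item[(ii)] $\Pmax=\Theta(n^{\gamma^*}e^{-nI^*})$.
\item[(iii)] $\Pmin=\Theta\bigl(\min_{\pi\in\Pi}\Pr(X_{(\pi,\dots,\pi)}\in\cH)\bigr)$. If $\Pi$ is finite, this is $\Theta(n^{\kappa+(d^--|J|)/2}e^{-nI^-})$. Here $I^-=\max_{\pi\in\Pi}I(\pi)$, and $d^-$ is the least value of $\dim(K\cap\theta(\pi)^\perp)$ among the maximizers.
\item[(iv)] On $\CH(\Pi)$, we have $d(\xi)=\dim\cH_{\le0}$ if $\xi\in\cH_{\le0}$ and $d(\xi)=0$ otherwise. If $\alpha>0$, every admissible triple satisfies
\[
g(\xi,\Sigma,u)=\nu\int_{z\in W,\ A_\xi z\le0}\phi_\Sigma(z-u)\,dz,
\]
where $dz$ is normalized so that the lattice $W\cap\Z^q$ has covolume $1$.
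\end{enumerate}
\end{thm}

\paragraph{Remarks on the comparison with~\cite[Theorem 1]{X21}.}
Parts (ii) and (iii) replace both occurrences of $\exp(-\Theta(n))$ in that theorem by estimates that are tight up to constant factors. Part (iv), with Theorems~\ref{thm:max}(ii) and~\ref{thm:min}(ii), gives the leading constant in both of its polynomial cases. None of these four improvements needs an additional assumption.

\begin{ex}\label{ex:plu}
Consider plurality with $m$ alternatives and i.i.d.\ top choices with probabilities $\rho_1\ge\dots\ge\rho_m>0$. Let $2\le k<m$ and $\bar\rho=(\rho_1\cdots\rho_k)^{1/k}$. The event that the winners are $1,\dots,k$ is a polyhedron in $\R^m$ with $d=m-k+1$ and $J=[m]$. Take $\theta_a=\log(\bar\rho/\rho_a)$ for $a\le k$ and $\theta_a=0$ otherwise. This vector vanishes on $K$, and the tilted distribution lies in $K$, so it is the tilt by Lemma~\ref{lem:tilt}(a). Sorting a histogram in decreasing order does not lower its probability, so the other sets of winners add at most a constant factor. Hence a $k$-way tie has probability
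\[
\Theta\bigl(n^{-(k-1)/2}(k\bar\rho+\rho_{k+1}+\dots+\rho_m)^n\bigr).
\]
\end{ex}

\section{Smoothed Likelihood of Ties}\label{sec:ties}

Now the votes are rankings of a fixed number $m$ of alternatives, so $q=m!$. For an anonymous voting rule and $2\le k\le m$, let $S$ be the set of histograms with exactly $k$ winners.

\begin{coro}\label{cor:rules}
For closed and strictly positive $\Pi$, Theorems~\ref{thm:main}--\ref{thm:min} apply to $k$-way ties under integer positional scoring rules, maximin, Copeland, Schulze, ranked pairs, STV, Coombs, Dodgson and Young.
\end{coro}

The proofs for this section are in Appendix~\ref{app:ties}.

\subsection{Integer Positional Scoring Rules}

A scoring rule awards $s_i$ points for the $i$-th position, where $s_1\ge\dots\ge s_m$ are integers and $s_1>s_m$. After shifting and scaling, we may assume that the differences $s_i-s_j$ have greatest common divisor $1$. Let $\bar s$ be the average of the $s_i$, and put $\tau^2=\frac1{m-1}\sum_i(s_i-\bar s)^2$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

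\begin{prop}[\textbf{Leading constant: scoring rules}]\label{prop:score}
Under IC, the probability of a $k$-way tie is
\[
(\chi+o(1))\binom mk(\tau^2n)^{-(k-1)/2}\int_\R\phi(x)^k\,\Phi(x)^{m-k}\,dx .
\]
Here $\chi=1$ if $k<m$. If $k=m$, then $\chi=m$ when $m$ divides $n\sum_is_i$, and the probability is $0$ otherwise.
\end{prop}

For $k<m$, ties under plurality are thus asymptotically $(m^2(m+1)/12)^{(k-1)/2}$ times as likely as under Borda. The proposition illustrates how to evaluate $g$. Since the votes are i.i.d., it can also be derived from the classical local limit theorem, and Borda with $k=m$ is a case studied in~\cite{Mar}.

\subsection{Ranked Pairs}

Ranked pairs processes the edges of the weighted majority graph in non-increasing order of margin. It \emph{locks} each edge that creates no cycle with the edges already locked. An alternative wins if, for some ordering of equal margins, it ends with no incoming locked edge. When $\CH(\Pi)$ contains the uniform distribution, \cite[Proposition 5]{X21} gives $\Pmax\le n^{-\Omega(\log k/\log\log k)}$, and states the lower bound $\Omega(n^{-\lceil\log_2k\rceil/2})$ for $m\ge k+5\lceil\log_2k\rceil$.

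\begin{prop}[\textbf{Max smoothed likelihood of ties: ranked pairs}]\label{prop:rp}
Let $\Pi$ be closed and strictly positive, with the uniform distribution in $\CH(\Pi)$, and let $m\ge3$. Then $k$-way ties under ranked pairs satisfy $\Pmax=O(n^{-\lceil\log_2k\rceil/2})$. If $m\ge k+4\lceil\log_2k\rceil$, then $\Pmax=(c+o(1))n^{-\lceil\log_2k\rceil/2}$, with $c>0$ depending on the residue class.
\end{prop}

\section{Future Work}

Three questions remain open. First, for finite $\Pi$ and a union of polyhedra, what is the factor $n^{o(1)}$ in Theorem~\ref{thm:min}(iii)? We determine it only through the variational formula. Second, how do the estimates change when $q$ or the event grows with $n$? Third, what is the exponent for ranked pairs when $m$ is close to $k$?

\appendix
\section{Materials for Section~\ref{sec:tech}}\label{app:tech}

\subsection{Proof of Theorem~\ref{thm:main}}

When $\theta$ is bounded, the entries of $\pi^\theta$ are bounded away from $0$. Hence $\Sigma\one=0$, and the eigenvalues of $\Sigma$ on $\one^\perp$ lie between two positive constants. We use this throughout.

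\begin{lem}[\textbf{Properties of the tilt}]\label{lem:tilt}
There is a constant $C_0=C_0(K,\epsilon)$ such that the following hold for every probability measure $\mu$ on $\Delta_\epsilon$.
\begin{enumerate}
\item[(a)] The tilt exists, is unique, and has norm at most $C_0$. It is characterized by $\theta\in D$, $\xi\in K$ and $\theta\cdot\xi=0$. In particular, it vanishes on some generator.
\item[(b)] $\Lambda_\mu(\theta')\ge-I(\mu)+c|\theta'-\theta(\mu)|^2$ for all $\theta'\in D$ with $|\theta'|\le C_0$.
\item[(c)] $I(\mu)\ge0$, with equality if and only if $\int\pi\,d\mu\in K$. In that case $J=[q]$ and $\theta(\mu)=0$.
\item[(d)] The vector $\theta^*$ exists and is unique. Some measure $\mu^*$ on $\Pi$ satisfies $\theta(\mu^*)=\theta^*$ and $I(\mu^*)=I^*$, and $I^*$ is the minimum of $I$ over measures on $\Pi$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\Lambda_\mu(0)\le0$ and $\Lambda_\mu(\theta)\ge\max_a\theta_a+\log\epsilon$. So if $\theta\in D$ and $\Lambda_\mu(\theta)\le0$, the coordinates of $\theta$ are bounded above. They are also bounded below, because $\theta$ has nonnegative inner product with the sum of the generators, which is positive on $J$. This gives $C_0$ and the existence of a minimizer $\theta$. The conditions in (a) are the first-order conditions for minimizing a convex function on the cone $D$, whose dual is $K$.

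Write $\theta'-\theta=t\one+u$ with $u\perp\one$. Taylor's formula gives
\[
\Lambda_\mu(\theta')-\Lambda_\mu(\theta)\ge(t+\xi\cdot u)+c|u|^2 .
\]
The number $t+\xi\cdot u=\xi\cdot\theta'$ is nonnegative and bounded, so it is at least a constant times its square. Also $|\theta'-\theta|^2\le C((t+\xi\cdot u)^2+|u|^2)$. This proves (b) and uniqueness.

For (c), note that $\Lambda_\mu(0)=0$ exactly when $J=[q]$. Thus $I(\mu)=0$ if and only if $J=[q]$ and $0$ is the minimizer. By (a) this is equivalent to $\int\pi\,d\mu\in K$, since a cone containing a positive vector has $J=[q]$.

For (d), the function $\Lambda_\mu(\theta)$ is continuous, affine in $\mu$ and convex in $\theta$. The probability measures on $\Pi$, with the weak topology, and the set $\{\theta\in D:|\theta|\le C_0\}$ are compact and convex. The minimax theorem~\cite{Sion} gives a saddle point $(\mu^*,\theta^*)$. Then $\theta^*=\theta(\mu^*)$ and $\max_\pi\Lambda_\pi(\theta^*)=-I(\mu^*)$. Every other $\theta\in D$ has $\max_\pi\Lambda_\pi(\theta)\ge\Lambda_{\mu^*}(\theta)>-I(\mu^*)$. Finally, $I(\mu)\ge-\Lambda_\mu(\theta^*)\ge I^*$ for every $\mu$ on $\Pi$.
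\end{proof}

The next lemma is a local limit theorem of a standard kind. We prove it to make the uniformity clear.

\begin{lem}[\textbf{Local estimate}]\label{lem:local}
Let $Y$ be the histogram of $n'=n-O(1)$ independent variables on $J$ whose probabilities are bounded away from $0$. Suppose that $\mathbb EY=n\xi+O(1)$ and $\mathrm{Cov}(Y)=n\Sigma+O(1)$. For every $x\in\Z^J$ of size $n'$, with $z=(x-n\xi)/\sqrt n$,
\[
n^{(|J|-1)/2}\Pr(Y=x)=\phi_\Sigma(z)+O(n^{-1/2}e^{-c|z|}).
\]
\end{lem}

\begin{proof}
In this proof $\pi$ is the usual real number. The case $|J|=1$ is trivial. Otherwise delete the last coordinate and work in dimension $r=|J|-1$. This changes $|z|$ by at most a constant factor and an additive constant. Choose a unit vector $\sigma$ with $\sigma\cdot z=|z|$. Put $\zeta=\sigma+\mathrm i y$ and $f(\zeta)=\mathbb E\exp(\zeta\cdot(Y-n\xi)/\sqrt n)$. Fourier inversion gives
\[
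n^{r/2}\Pr(Y=x)=\int_{[-\pi\sqrt n,\pi\sqrt n]^r}f(\zeta)e^{-\zeta\cdot z}\frac{dy}{(2\pi)^r},\qquad
\phi_\Sigma(z)=\int_{\R^r}e^{\zeta^\top\Sigma\zeta/2}e^{-\zeta\cdot z}\frac{dy}{(2\pi)^r}.
\]
Suppose a distribution on $\{0,e_1,\dots,e_r\}$ has all probabilities at least $\epsilon'$. Its characteristic function at $u\in[-\pi,\pi]^r$ has squared modulus at most $1-2\epsilon'^2\sum_a(1-\cos u_a)\le e^{-c|u|^2}$. Apply this to the summands tilted by $\sigma/\sqrt n$. Since $f(\sigma)=O(1)$, we obtain $|f(\zeta)|\le Ce^{-c|y|^2}$ on the whole cube.

For $|y|\le n^{1/6}$, Taylor expansion of each factor of $f$ gives
\[
f(\zeta)=\exp\bigl(\zeta^\top\Sigma\zeta/2+O((1+|y|)^3n^{-1/2})\bigr).
\]
In this range the integrands therefore differ by at most $Cn^{-1/2}(1+|y|)^3e^{-c|y|^2}e^{-|z|}$. The remaining parts of both integrals are $O(e^{-cn^{1/3}}e^{-|z|})$.
\end{proof}

We now prove a version of Theorem~\ref{thm:main} in which $\theta$ need not be the tilt of $\mu$.

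\begin{lem}[\textbf{Estimate for one cell}]\label{lem:cell}
Let $L$ be an active cell. Let $\theta$ range over a bounded subset of $D$, subject to $\min_i\lambda_i=0$. Uniformly in $\theta$ and in $\vec\pi\in\Delta_\epsilon^n$ with empirical measure $\mu$,
\[
\Pr(\X\in L)=n^{\kappa+(d-|J|)/2}e^{n\Lambda_\mu(\theta)}\bigl(wG_n+O(n^{-1/2}R_n(\theta))\bigr),
\]
where $w=\Theta(1)$ and $G_n=O(R_n(\theta))$. If $\xi$ is within $O(n^{-1/2})$ of $K\cap\theta^\perp$, then $G_n=\Theta(R_n(\theta))$.
\end{lem}

\begin{proof}
The bound $w=\Theta(1)$ follows from the definition.

\textbf{Step 1: one histogram.}
Let $x\in L$ have size $n$. List the outcomes outside $J$ as $a_1,\dots,a_\kappa$, with $a$ repeated $v_a$ times. For a tuple $\mathbf j=(j_1,\dots,j_\kappa)$ of distinct voters, let $Y_{\mathbf j}$ be the histogram of the other voters under the distributions $\pi_j^\theta$. Summing over the voters who vote outside $J$ gives the identity
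\[
\Pr(\X=x)=\frac{e^{n\Lambda_\mu(\theta)-\theta\cdot x_J}}{\prod_{a\notin J}v_a!}\sum_{\mathbf j}\Bigl(\prod_{i=1}^\kappa\pi_{j_i}(a_i)e^{-\Lambda_{\pi_{j_i}}(\theta)}\Bigr)\Pr(Y_{\mathbf j}=x_J).
\]
The products in parentheses sum to $n^\kappa\prod_{a\notin J}h_a^{v_a}+O(n^{\kappa-1})$. Lemma~\ref{lem:local} applies to every $Y_{\mathbf j}$ with the same $\xi$ and $\Sigma$. With $z=(x_J-n\xi)/\sqrt n$, we get
\begin{equation}\label{eq:point}
\Pr(\X=x)=n^{\kappa-(|J|-1)/2}e^{n\Lambda_\mu(\theta)-\theta\cdot x_J}\Bigl(\prod_{a\notin J}\frac{h_a^{v_a}}{v_a!}\Bigr)\bigl(\phi_\Sigma(z)+O(n^{-1/2}e^{-c|z|})\bigr).
\end{equation}

\textbf{Step 2: from the sum to an integral.}
The histograms of size $n$ in $L$ are $x=v+B\ell$, with $\ell\in\N^d$ of size $(n-\one\cdot v)/M$. For these, $\theta\cdot x_J=\theta\cdot v_J+\lambda\cdot\ell$. Relabel so that $\lambda_d=0$. Given $t_1,\dots,t_{d-1}\ge0$, put $\ell_i=\lfloor\sqrt n\,t_i\rfloor$ for $i<d$. Define $t_d$ by $\one\cdot t=\sqrt n/M$, and define $\ell_d$ by the required size of $\ell$. For $i<d$,
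\[
e^{-\lambda_i\ell_i}=\frac{\sqrt n\,\lambda_i}{1-e^{-\lambda_i}}\int_{\ell_i/\sqrt n}^{(\ell_i+1)/\sqrt n}e^{-\sqrt n\lambda_it_i}\,dt_i .
\]
Moreover $z=Bt-\sqrt n\,\xi+O(n^{-1/2})$. Put $E(t)=e^{-c|Bt-\sqrt n\xi|}$. Both $\phi_\Sigma$ and its gradient are $O(E(t))$ within bounded distance of $Bt-\sqrt n\,\xi$. So the sum of~\eqref{eq:point} over $x$ equals $n^{\kappa+(d-|J|)/2}e^{n\Lambda_\mu(\theta)}w$ times
\begin{equation}\label{eq:int}
\int_{\R_{\ge0}^{d-1}}\mathbf 1_{\{\ell_d\ge0\}}\,e^{-\sqrt n\lambda\cdot t}\bigl(\phi_\Sigma(Bt-\sqrt n\,\xi)+O(n^{-1/2}E(t))\bigr)\,dt_1\cdots dt_{d-1}.
\end{equation}

\textbf{Step 3: the errors.}
The affine map $(t_1,\dots,t_{d-1})\mapsto Bt$ has a fixed injective linear part. Projecting $\sqrt n\,\xi$ orthogonally onto its image gives reals $t_i^0$ with $E(t)\le\prod_{i<d}e^{-c'|t_i-t_i^0|}$. Whatever $t_i^0$ is,
\[
\int_0^\infty e^{-\sqrt n\lambda_it_i-c'|t_i-t_i^0|}\,dt_i\le\min\Bigl\{\frac2{c'},\frac1{\sqrt n\lambda_i}\Bigr\}\le\frac C{1+\sqrt n\lambda_i}.
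\]
Hence $G_n=O(R_n(\theta))$, and the error inside~\eqref{eq:int} contributes $O(n^{-1/2}R_n(\theta))$.

It remains to replace $\ell_d\ge0$ by $t_d\ge0$. The two conditions can differ only on the slab $|t_d|\le Cn^{-1/2}$, which is empty if $d=1$. At each point of the slab, some $t_i$ with $i<d$ is at least $c\sqrt n$. Consider the part where this holds for a given $i$, and integrate over $t_i$ first. It ranges over an interval of length $O(n^{-1/2})$, on which
\[
e^{-\sqrt n\lambda_it_i}\le e^{-cn\lambda_i}\le C/(1+\sqrt n\lambda_i).
\]
The other coordinates are integrated as before. So the slab also contributes $O(n^{-1/2}R_n(\theta))$.

\textbf{Step 4: the lower bound.}
Under the last hypothesis, $\xi=Ba+O(n^{-1/2})$ with $a\ge0$, $\one\cdot a=1/M$ and $\lambda\cdot a=0$. Relabel so that $a_d$ is the largest entry; then $\lambda_d=0$. On the box $0\le t_i-\sqrt n\,a_i\le1$ for $i<d$, we have $t_d\ge0$ and $|Bt-\sqrt n\,\xi|=O(1)$. Therefore
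\[
G_n\ge c\prod_{i<d}\int_0^1e^{-\sqrt n\lambda_iu}\,du=\Omega(R_n(\theta)).\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} follows by taking $\theta=\theta(\mu)$, which meets all hypotheses of Lemma~\ref{lem:cell} by Lemma~\ref{lem:tilt}(a). \qed

\subsection{Proofs of Theorems~\ref{thm:max} and~\ref{thm:min}}

We use Carath\'eodory's theorem in the following form. If $f:\Pi\to\R^N$ is continuous, then every integral $\int f\,d\mu$ is a convex combination of at most $N+1$ values of $f$. We also use the elementary bound
\begin{equation}\label{eq:lip}
|\log R_n(\theta)-\log R_n(\theta')|\le C\sqrt n\,|\theta-\theta'|\qquad(\theta,\theta'\in D).
\end{equation}

\begin{lem}[\textbf{Rounding}]\label{lem:round}
Fix finitely many cones $K_s$. For every measure $\mu$ on $\Pi$, some measure on $\Pi$ with a bounded number of atoms has the same rates and tilts. Moreover, some $\vec\pi\in\Pi^n$ has an empirical measure $\mu'$ with $F_{s,n}(\mu')=\Theta(F_{s,n}(\mu))$ for all $s$, uniformly in $\mu$.
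\end{lem}

\begin{proof}
Use Carath\'eodory's theorem to preserve the value and the gradient of $\Lambda_{s,\mu}$ at $\theta_s(\mu)$ for every $s$. By Lemma~\ref{lem:tilt}(a), this preserves the tilts and rates. Now round the weights to multiples of $1/n$. Each $\Lambda_s$ changes by $O(1/n)$ on bounded sets, and so does each rate. By Lemma~\ref{lem:tilt}(b), each tilt moves by $O(n^{-1/2})$. Apply~\eqref{eq:lip}.
\end{proof}

\paragraph{Step 1: orders of magnitude.}
For a cell, $R_n(\theta^*)=\Theta(n^{-(d-d^*)/2})$. Lemma~\ref{lem:cell} at $\theta^*$ gives $\Pr(\X\in L)=O(n^{\gamma^*}e^{-nI^*})$ for all $\vec\pi\in\Pi^n$. Lemma~\ref{lem:round} applied to $\mu^*$, together with Theorem~\ref{thm:main}, shows that this order is attained. Summing over the cells proves Theorem~\ref{thm:max}(i). By Lemma~\ref{lem:tilt}(c,d), $I_s^*=0$ if and only if $K_s$ meets $\CH(\Pi)$, and then $\gamma_s^*=(d_s-q)/2$. So $I^+=0$ if and only if $\alpha>0$, and then $\gamma^+=(\alpha-q)/2$.

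The variational formula in Theorem~\ref{thm:min}(i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:round}. The rate follows because $\log F_{s,n}(\mu)=-nI_s(\mu)+O(\log n)$ uniformly in $\mu$. By Lemma~\ref{lem:tilt}(c), $I^-=0$ if and only if $\beta>0$. In that case every $\mu$ has a cell with $F_{s,n}(\mu)=n^{(d_s-q)/2}$ and $d_s\ge\beta$. A fixed $\mu$ whose mean has active dimension $\beta$ gives the matching upper bound.

\paragraph{Step 2: constants in the polynomial case.}
The \emph{moments} of $\vec\pi$ are $(\mathbb E\X/n,\ \mathrm{Cov}(\X)/n)\in\cM$. By Carath\'eodory's theorem and rounding, every point of $\cM$ is within $O(1/n)$ of the moments of some $\vec\pi\in\Pi^n$.

Consider a sequence of choices whose moments $(\xi_n,\Sigma_n)$ converge to $(\xi,\Sigma)$, and put $u_n=\sqrt n(\xi_n-\xi)$. By Hoeffding's inequality, cells with $\xi\notin K_s$ have exponentially small probability. If $\xi=B_sa\in K_s$, then $J_s=[q]$, and we apply Lemma~\ref{lem:cell} at $\theta=0$, where $w=R_n=1$. The substitution $t=\sqrt n\,a+z$ gives
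\[
G_n=\int_{\one\cdot z=0,\ z\ge-\sqrt na}\phi_{\Sigma_n}(B_sz-u_n)\,dz .
\]
If $z$ violates a constraint with $a_i>0$, then $|B_sz-u_n|=\Omega(\sqrt n)$, because $u_n=o(\sqrt n)$. Dropping these constraints thus changes $G_n$ by $o(1)$. So does replacing $\Sigma_n$ by $\Sigma$, since $|\phi_{\Sigma_n}(y)-\phi_\Sigma(y)|\le o(1)e^{-|y|}$ uniformly on $\one^\perp$. If $d(\xi)>0$, we conclude that
\begin{equation}\label{eq:g}
\Pr(\X\in S)=n^{(d(\xi)-q)/2}\bigl(g(\xi,\Sigma,u_n)+o(1)\bigr).
\end{equation}

Let $\alpha>0$ and normalize probabilities by $n^{(\alpha-q)/2}$. Every sequence of choices has a subsequence with convergent moments. If $d(\xi)=\alpha$, the triples $(\xi,\Sigma,u_n)$ are admissible and~\eqref{eq:g} applies. Otherwise the normalized probability tends to $0$; this case cannot occur when $\alpha=\beta$.

Conversely, let $(\xi,\Sigma,u)$ be admissible with $u=t(\xi'-\xi)$, and choose $\Sigma'$ with $(\xi',\Sigma')\in\cM$. Take $\vec\pi$ with moments within $O(1/n)$ of
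\begin{equation}\label{eq:mix}
(1-t/\sqrt n)(\xi,\Sigma)+(t/\sqrt n)(\xi',\Sigma').
\end{equation}
Then $u_n\to u$, and the normalized probability tends to $g(\xi,\Sigma,u)$. This proves part (ii) of both theorems. The constants are positive and finite by Step 1.

\paragraph{Step 3: two lemmas for semi-algebraic $\Pi$.}
We identify $[-\infty,\infty]$ with $[-1,1]$ through $x\mapsto x/(1+|x|)$.

\begin{lem}\label{lem:psi}
Fix a cell and a vector $\theta\in D$ such that $Z=\{i:\lambda_i=0\}$ is nonempty. There are a linear map $y:\R^J\to\R^{|J|}$ and a function $\Psi\ge0$ such that, uniformly in $\mu$,
\[
n^{(d-|Z|)/2}G_n=\Psi(\Sigma,\sqrt n\,y(\xi))+o(1).
\]
The function $\Psi$ is continuous on the product of $[-\infty,\infty]^{|J|}$ and the compact set of possible $\Sigma$.
\end{lem}

\begin{proof}
Extend $p_1,\dots,p_d$ to a basis $p_1,\dots,p_{|J|}$ of $\R^J$ by vectors of size $M$. Let $y(\xi)$ be the coordinates of $\xi$ in this basis. For $y\in\R^{|J|}$, let $\Psi_0(\Sigma,y)$ be the integral of $\phi_\Sigma(\sum_iz_ip_i)$ over
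\[
\{z:\ \one\cdot z=0,\quad z_i=-y_i\ (i\notin Z),\quad z_i\ge-y_i\ (i\in Z)\},
\]
with Lebesgue measure in $|Z|-1$ of the coordinates in $Z$. If $|Z|=1$, omit the inequality. The integrand is at most $Ce^{-c|z|^2}$, and each boundary hyperplane has measure zero. By dominated convergence, $\Psi_0$ extends continuously to infinite $y$, with value $0$ if some $y_i$ with $i\notin Z$ is infinite.

In $G_n$, substitute $t_i=u_i/\sqrt n$ for $i\in[d]\setminus Z$, and pad $u$ with zeros. This gives
\[
n^{(d-|Z|)/2}G_n=\int_{u\ge0,\ \one\cdot u\le n/M}e^{-\lambda\cdot u}\,\Psi_0\bigl(\Sigma,\sqrt n\,y(\xi)-u/\sqrt n\bigr)\,du .
\]
Since $\Psi_0$ is bounded and uniformly continuous, we can take $\Psi=\Psi_0\prod_{i\in[d]\setminus Z}\lambda_i^{-1}$.
\end{proof}

The second lemma is a standard consequence of o-minimality.

\begin{lem}\label{lem:haus}
A definable family $(Q_t)_{t\ge1}$ of nonempty compact subsets of a fixed cube converges in the Hausdorff metric as $t\to\infty$.
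\end{lem}

\begin{proof}
For each $z$ in the cube, $\mathrm{dist}(z,Q_t)$ is a bounded definable function of $t$, so it converges. These functions of $z$ are $1$-Lipschitz, so the convergence is uniform. Thus the family is Cauchy in the Hausdorff metric, which is complete.
\end{proof}

\paragraph{Step 4: proof of Theorem~\ref{thm:max}(iii).}
By Step 1, only the cells with $(I_s^*,\gamma_s^*)=(I^+,\gamma^+)$ matter. For each of them, evaluate $\xi_s$, $\Sigma_s$, $h_s$ and $w_s$ at $\theta_s^*$, and put $\delta_s=-I^+-\Lambda_{s,\mu}(\theta_s^*)\ge0$. Lemmas~\ref{lem:cell} and~\ref{lem:psi} give, uniformly on $\Pi^n$,
\begin{equation}\label{eq:norm}
n^{-\gamma^+}e^{nI^+}\Pr(\X\in S)=\sum_se^{-n\delta_s}w_s\Psi_s(\Sigma_s,\sqrt n\,y_s(\xi_s))+o(1).
\end{equation}
The tuple $(\delta_s,\xi_s,\Sigma_s,h_s)_s$ is the $\mu$-integral of a continuous definable function of $\pi$. As $\mu$ varies over measures on $\Pi$, it fills a compact set, which is definable by Carath\'eodory's theorem. Let $Q_t$ be the image of this set under
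\[
(\delta_s,\xi_s,\Sigma_s,h_s)_s\longmapsto(t\delta_s,\sqrt t\,y_s(\xi_s),\Sigma_s,h_s)_s ,
\]
with the unbounded coordinates compactified. The sum in~\eqref{eq:norm} is the value, at a point of $Q_n$, of a fixed function $\Upsilon$ that is continuous on a compact set containing every $Q_t$. By Lemma~\ref{lem:haus}, $\max_{Q_n}\Upsilon$ converges to some $c^+$.

It remains to attain this maximum, up to $o(1)$, by an empirical measure. Represent a maximizer by a measure with at most $N=O(1)$ atoms. Round all weights down to multiples of $1/n$, and give the at most $N$ remaining voters the heaviest atom $\pi'$. This atom has weight at least $1/N$, and $\delta_s(\pi)\ge0$ on $\Pi$. Hence $\delta_s(\pi')\le N\delta_s$. So $n\delta_s$ is replaced by at most $(n+N^2)\delta_s$, which lowers $e^{-n\delta_s}$ by at most $O(1/n)$. All other arguments of $\Upsilon$ move by $O(n^{-1/2})$. Thus the normalized supremum tends to $c^+$, which is positive by Step 1.

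\paragraph{Step 5: proof of Theorem~\ref{thm:min}(iii).}
First let $\beta=0$. For real $t\ge2$, put $V(t)=\inf_\mu\sum_sF_{s,t}(\mu)$. By Lemma~\ref{lem:round}, we may restrict $\mu$ to a bounded number of atoms, so $V$ is definable. The definable function $(\log V(t)+tI^-)/\log t$ is bounded by Step 1. Its limit is the required $\gamma^-$.

Now let $\beta>0$. Call a cell \emph{large} if $d_s>\beta$. Let $\rho(\xi)$ be the distance from $\xi$ to the union of the cones of the large cells, or $1$ if there are none. Apply Lemma~\ref{lem:psi} with $\theta=0$ to the cells with $d_s=\beta$ and $J_s=[q]$. Let $Q_t$ be the compactified image of $\cM$ under
\[
(\xi,\Sigma)\longmapsto\bigl(\sqrt t\,\rho(\xi),\ (\sqrt t\,y_s(\xi))_s,\ \Sigma\bigr),
\]
and let $\Upsilon=\sum_s\Psi_s$. The other cells that are not large have $J_s\ne[q]$ or $d_s<\beta$, and their probabilities are uniformly $o(n^{(\beta-q)/2})$. If $z_n\in Q_n$ is the image of the moments of $\vec\pi$, then
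\[
n^{(q-\beta)/2}\Pr(\X\in S)=\Upsilon(z_n)+n^{(q-\beta)/2}\Pr(\X\text{ is in a large cell})+o(1).
\]
The family $Q_t$ is semi-algebraic. Let $Q'$ be the part of its Hausdorff limit on which the first coordinate is $\infty$. It is compact, and it is nonempty because $\rho(\xi)>0$ when $d(\xi)=\beta$. Let $z$ minimize $\Upsilon$ on $Q'$, and put $c^-=\Upsilon(z)$.

The function $\mathrm{dist}(z,Q_t)$ is semi-algebraic and tends to $0$, so it is $O(t^{-a})$ for some $a>0$. After rounding, we obtain choices $\vec\pi$ with $z_n\to z$ and $\sqrt n\,\rho(\xi_n)=\Omega(n^a)$. By Hoeffding's inequality, the large cells then have probability $\exp(-\Omega(n^{2a}))$. So $\limsup n^{(q-\beta)/2}\Pmin\le c^-$.

Conversely, take choices $\vec\pi$ that attain $\Pmin$. Suppose that $\sqrt n\,\rho(\xi_n)$ is bounded along a subsequence. Then some large cell has its cone within $O(n^{-1/2})$ of $\xi_n$, which forces $J_s=[q]$. Lemma~\ref{lem:cell} at $\theta=0$ gives this cell probability $\Omega(n^{(d_s-q)/2})$, contradicting Step 1. So all limit points of $z_n$ lie in $Q'$, and $\liminf n^{(q-\beta)/2}\Pmin\ge c^-$. Step 1 gives $c^->0$. \qed

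\subsection{Proof of Theorem~\ref{thm:poly}}

\paragraph{Step 1: covering by cells.}
Fix a generator $p$ of $K$. We claim that every $x\in K$ lies in the cone of a basis containing $p$. Subtract from $x$ the largest multiple of $p$ that leaves a remainder in $K$. The smallest face containing the remainder does not have $p$ in its span, since otherwise we could subtract more. By Carath\'eodory's theorem, the remainder is a nonnegative combination of linearly independent generators in that face. Add $p$ to them and extend to a basis.

By the Minkowski--Weyl theorem, $\cH\cap\R^q_{\ge0}$ is a polytope plus $K$. So every $x\in S$ equals $u+Bt$, with $u$ in the polytope, $t\ge0$, and $B$ a basis containing $p$. The vector $v=x-B\lfloor t\rfloor$ belongs to $S$ and is bounded. Hence $S$ is a finite, possibly overlapping, union of cells $v+B\N^d$ with $v\in S$ and $p\in B$. Each basis spans the same space as $K$, so all these cells have support $J$. In particular, $\kappa$ is finite.

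Now let $\theta\in D$ be bounded and vanish on some generator $p$. Applying Lemma~\ref{lem:cell} to the cover for $p$ gives
\begin{equation}\label{eq:up}
\Pr(\X\in\cH)=O\bigl(n^{\kappa+(d-|J|)/2}e^{n\Lambda_\mu(\theta)}R_n(\theta)\bigr).
\end{equation}

\paragraph{Step 2: parts (i) and (ii).}
Taking $\theta=\theta(\mu)$ in~\eqref{eq:up} gives the upper bound in (i). For the lower bound, Lemma~\ref{lem:tilt}(a) lets us write $\xi$ as a positive combination of linearly independent generators on which $\theta$ vanishes. These generators have the largest possible value of $(1+\sqrt n\,\theta\cdot p)^{-1}$. The greedy algorithm for matroids therefore extends them to a basis $B$ that attains $R_n(\theta)$. Choose $v\in S$ of size congruent to $n$ that attains $\kappa$. Lemma~\ref{lem:cell}, applied to the cell $v+B\N^d\subseteq S$, gives the lower bound.

For (ii), the upper bound is~\eqref{eq:up} at $\theta^*$, where $R_n(\theta^*)=\Theta(n^{-(d-d^*)/2})$. The lower bound follows from (i) and Lemma~\ref{lem:round} applied to $\mu^*$.

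\paragraph{Step 3: part (iii).}
Given $\vec\pi$, put $\theta=\theta(\mu)$ and $\eta_j=|\theta(\pi_j)-\theta|$. By Lemma~\ref{lem:tilt}(b) for $\pi_j$ and by~\eqref{eq:lip},
\[
-nI(\pi_j)+\log R_n(\theta(\pi_j))\le n\Lambda_{\pi_j}(\theta)+\log R_n(\theta)-cn\eta_j^2+C\sqrt n\,\eta_j .
\]
The last two terms sum to at most $C^2/(4c)$. Averaging over $j$ gives
\[
\frac1n\sum_j\log F_n(\pi_j)\le\log F_n(\mu)+O(1).
\]
So $F_n(\pi_j)=O(F_n(\mu))$ for some $j$, and (i) gives the first claim. For each fixed $\pi$, we have $R_n(\theta(\pi))=\Theta(n^{(\dim(K\cap\theta(\pi)^\perp)-d)/2})$. This gives the formula for finite $\Pi$.

\paragraph{Step 4: part (iv).}
Let $\xi\in\CH(\Pi)$. If $\xi\in\cH_{\le0}$, then $d=\dim\cH_{\le0}$, because $\xi$ is positive. Comparing (i) with Theorem~\ref{thm:main} for i.i.d.\ votes with distribution $\xi$ gives the stated values of $d(\xi)$.

Choose $x^0\in\cH_{\le0}$ at which every row outside $A^=$ is strictly negative. If $A^=x\le0$, then $x+tx^0\in\cH_{\le0}$ for large $t$, so $A^=x=0$. Thus $\{x:A^=x\le0\}=\ker A^=$ is the span of $\cH_{\le0}$. It follows that $A^=x$ is bounded on $\{x:A^=x\le b^=\}$, and $\nu$ is finite. Translation by a generator of $K$ shows that $\nu$ depends only on $n$ modulo $M$.

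Fix an admissible triple and take the choices~\eqref{eq:mix}. The integer vectors of size $n$ with $A^=x\le b^=$ form $\nu$ cosets of $W\cap\Z^q$, and $\dim W=d-1$. In the coordinate $z=(x-n\xi)/\sqrt n$, each coset becomes a translate of $n^{-1/2}(W\cap\Z^q)$ at distance $O(n^{-1/2})$ from $W$.

On bounded sets of $z$, nonnegativity and the rows that are strict at $\xi$ hold for large $n$. A row $a$ of $A_\xi$ outside $A^=$ becomes $a\cdot z\le O(n^{-1/2})$. Such a row does not vanish on $W$, since $\ker A^==W+\R\xi$. Its boundary therefore has measure zero in $W$. By Lemma~\ref{lem:local}, $n^{(q-d)/2}\Pr(\X\in\cH)$ is, up to $o(1)$, a sum of $\nu$ Riemann sums with exponential tails for the stated integral. By~\eqref{eq:g}, its limit is also $g(\xi,\Sigma,u)$. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}

(i) Let $q=2$, $\Pi=\{(\frac34,\frac14),(\frac13,\frac23)\}$ and $S=\{x_1=0\}\cup\{x_2=1\}$. If $t$ voters receive the first distribution, then
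\[
\Pr(\X\in S)=(2/3)^n(3/8)^t+\Theta(n)\,3^{-n}(9/4)^t .
\]
The first term decreases geometrically in $t$, and the second increases geometrically. They have the same order when $6^t=2^n/n$. This value of $t$ lies in $[0,n]$, and rounding it costs a constant factor. So $\Pmin=\Theta(n^\gamma(2^{1-\gamma}/3)^n)$ with $\gamma=\log_6(8/3)$, which is irrational by unique factorization.

(ii) Let $q=3$ and $\cH=\{x_1\ge x_3,\ x_2\ge x_3\}$. Its cone $K$ is generated by $3e_1$, $3e_2$ and $\one$. For $t,\delta\ge0$, let $\pi_{t,\delta}$ be proportional to $(e^{-t},e^{-\delta},e^{t+\delta})$. By Lemma~\ref{lem:tilt}(a), its tilt is $(t,\delta,-t-\delta)$ and its rate is $\log((e^{-t}+e^{-\delta}+e^{t+\delta})/3)$.

Let $I_0=I(\pi_{1,0})$ and $\delta_j=2^{-j!}$. For large $j$, the implicit function theorem gives $t_j\to1$ with $I(\pi_{t_j,\delta_j})=I_0-\delta_j^4$. Let $\Pi$ consist of these distributions and their limit $\pi_{1,0}$. By Theorem~\ref{thm:poly}(i,iii),
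\[
\Pmin=\Theta\Bigl(n^{-1/2}e^{-nI_0}\min\Bigl\{1,\ \inf_i\frac{e^{n\delta_i^4}}{1+\sqrt n\,\delta_i}\Bigr\}\Bigr).
\]
With $x=n^{1/4}\delta_i$, the $i$-th ratio is at least $n^{-1/4}e^{x^4}/(1+x)=\Omega(n^{-1/4})$. When $n=\delta_j^{-4}+O(1)$, the $j$-th ratio attains this order. When $n=\delta_j^{-2}+O(1)$, the ratios with $i\ge j$ are $\Omega(1)$. Those with $i<j$ exceed $1$, because $\delta_i\ge n^{-o(1)}$. These are the two required sequences. \qed

\section{Materials for Section~\ref{sec:ties}}\label{app:ties}

\subsection{Proof of Corollary~\ref{cor:rules}}

For all the listed rules except the last two, the winners are determined by the signs of finitely many integer linear forms in the histogram $x$. So $S$ is semilinear.

The Young score of $a$ is the least size of an integer vector $0\le y\le x$ such that $a$ is the Condorcet winner of $x-y$, or $\infty$ if there is none. For the Dodgson score we use an integer program, following~\cite{BTT}. Let $y_{R,R'}\in\N$ count the votes changed from $R$ to $R'$. Require that $\sum_{R'}y_{R,R'}=x_R$ and that $a$ is the Condorcet winner after the changes. Minimize the number of adjacent swaps, which is an integer linear form in $y$. Both rules elect the alternatives of least score, and comparisons between such optima are Presburger formulas. \qed

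\subsection{Proof of Proposition~\ref{prop:score}}

By symmetry it suffices to treat the winners $1,\dots,k$ and multiply by $\binom mk$. This event is a polyhedron. Its implicit equalities are $Ex=0$, where $Ex\in\R^{k-1}$ lists the score of alternative $1$ minus the scores of $2,\dots,k$.

Swapping two positions of a ranking changes the vector of scores by $(s_i-s_j)(e_a-e_b)$. By our normalization, the integer vectors $x$ of size $0$ therefore produce all integer score vectors with sum $0$. If $k<m$, their image under $E$ is $\Z^{k-1}$, and $\nu=1$. If $k=m$, the image has index $m$ in $\Z^{m-1}$. In that case $\nu=1$ if $m\mid n\sum_is_i$, and no tie is possible otherwise. Thus, whenever a tie is possible, $\nu=1$ and the index is $\chi$.

Apply Theorems~\ref{thm:max}(ii) and~\ref{thm:poly}(iv) with $\xi$ uniform and $u=0$. Let $Y$ be a centered Gaussian with covariance $\Sigma$. Extend a basis of $W\cap\Z^q$ to a basis of the integer vectors of size $0$. In these coordinates, the integral equals $\chi$ times the density of $EY$ at $0$, times the conditional probability that the other alternatives score lower.

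Under IC, the scores from one vote have variance $\tau^2(1-1/m)$ and covariance $-\tau^2/m$. The score differences of $Y$ are therefore distributed as those of $\tau N_1,\dots,\tau N_m$, with independent standard normals $N_a$. The product of the density and the conditional probability is $\tau^{1-k}\int\phi^k\Phi^{m-k}$. \qed

\subsection{Proof of Proposition~\ref{prop:rp}}

Group the edges of positive margin into tiers of equal margin. The \emph{number of ties} is the sum of $|T|-1$ over these tiers $T$, plus the number of unordered pairs with margin $0$. We use two results of Xia~\cite[Theorem 4 and Proposition 1]{X21}. First, under our hypotheses $\Pmax=\Theta(n^{-\ell/2})$, where $\ell$ is the least number of ties in an $n$-voter profile with $k$ winners, if such a profile exists. Second, every ordering of the margins of a tournament, with ties allowed but no zero margins, is realized by an $n$-voter profile when $n\ge m^4$.

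\paragraph{Step 1: $\ell$ ties allow at most $2^\ell$ winners.}
Fix the edges locked before a positive tier $T$. The edges locked from $T$ form an inclusion-maximal subset that creates no cycle. The possible subsets thus form an antichain. An antichain contains at most one of any two sets that differ only in a given edge, so it has at most $2^{|T|-1}$ members.

For each pair with margin $0$, exactly one of the two directions is locked, which gives at most two outcomes. After that, any two alternatives are joined by a directed path, so the winner is determined. Multiplying gives $k\le2^\ell$, and the upper bound follows.

\paragraph{Step 2: a profile with $t=\lceil\log_2k\rceil$ ties.}
We use the four-cycle gadget from the proof of~\cite[Proposition 5]{X21}, with different connections to the other alternatives. Label $k$ alternatives, called \emph{contenders}, by the leaves of a full binary tree of depth at most $t$. Every word in $\{0,1\}^t$ then has exactly one label as a prefix. For each $i\le t$, take four further alternatives $a_i,a_i',b_i,b_i'$. Give positive margins to the following groups of edges, in decreasing order. All margins are distinct except in Group 2.
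\begin{enumerate}
\item $a_i'\to b_i$ and $b_i'\to a_i$. For a contender $j$, add $j\to a_i$ if its $i$-th digit is $0$, and $j\to b_i$ if it is $1$.
\item $a_i\to a_i'$ and $b_i\to b_i'$, forming one tier for each $i$.
\item $a_i'\to j$ if the $i$-th digit of $j$ is $0$, and $b_i'\to j$ if it is $1$.
\item $j\to z$ for every contender $j$ and non-contender $z$ whose pair is not yet oriented.
\item All remaining pairs, oriented arbitrarily.
\end{enumerate}

All of Group 1 is locked. In Group 2, exactly one edge is locked for each $i$, and either choice is possible. Put $\omega_i=0$ if the resulting path is $b_i'\to a_i\to a_i'\to b_i$, and $\omega_i=1$ if it is $a_i'\to b_i\to b_i'\to a_i$. The first vertex of this path has no incoming locked edge before Group 4.

Consider the Group 3 edge from gadget $i$ to a contender $j$. If the $i$-th digit of $j$ equals $\omega_i$, the edge closes a triangle and is rejected. Otherwise it starts at the first vertex of the path and is locked. So after Group 3, the only contender without an incoming locked edge is the one whose label is a prefix of $\omega$. Call it $j^*$.

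No edge of Group 4 enters a contender, so all Group 4 edges leaving $j^*$ are locked. They lead to the first vertex of every path and to every unused alternative. Thus $j^*$ reaches all alternatives and wins. As $\omega$ varies, the winners are exactly the $k$ contenders. The number of ties is $t$, so $\ell=t$. Theorem~\ref{thm:max}(ii) supplies the constant. \qed

\end{document}
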